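# Safe Feature Elimination for the LASSO in a Near-Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a safe feature elimination method for the LASSO with a guarantee on what it eliminates, for every data set and every penalty $\lambda$. Suppose the data are normalized and at most $s$ features have an absolute correlation with the optimal residual within $\Delta$ of $\lambda$. Our method removes every feature whose dual constraint is inactive, using $O((\lambda\Delta)^{-1/3}\log n)$ passes over the $n$ features in expectation. It holds only $\tilde O(s+1/(\lambda\Delta))$ features in memory. It is randomized, but it never removes a feature wrongly. The best earlier guarantees in terms of $\Delta$ grow as $\Delta^{-2/3}$. We prove that our number of passes is optimal up to the factor $\log n$ among all algorithms with sublinear memory. The method extends to smooth convex losses, including the logistic loss.

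## 1. Introduction

Penalizing the $\ell_1$-norm is a standard way to select a few variables among many. Given a matrix $X\in\mathbb R^{m\times n}$ with columns (features) $x_1,\dots,x_n$ and a response $y\in\mathbb R^m$, the LASSO (Tibshirani, 1996) is
$$
\mathcal P(\lambda):\qquad \phi(\lambda):=\min_w\ \tfrac12\|Xw-y\|_2^2+\lambda\|w\|_1 . \tag{1}
$$
When $X$ does not fit in memory, two resources matter: the number of times it is read, and the number of its columns held at once.

The SAFE-LASSO theorem of El Ghaoui, Viallon and Rabbani (2010) starts from a solution at a larger penalty. At the cost of about one gradient step, it produces a set of features that are absent from every solution $w^\star$ of (1). Its authors handle large problems by alternating this test with the solution of a reduced problem. The theorem does not say how many features are removed, and the set can be empty. The alternating scheme comes with no bound on its number of stages.

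To state such bounds, let $\theta^\star=Xw^\star-y$ and call $\lambda-|x_k^T\theta^\star|$ the *margin* of feature $k$. Assume that $y$ and the features have norm at most one. We ask how many passes are needed to remove the features of margin greater than $\Delta$, when there is room in memory for the others.

Much later work shrinks the region in which $\theta^\star$ is known to lie. It includes dome tests (Xiang et al., 2017), dual polytope projection (Wang et al., 2015), Sasvi (Liu et al., 2014), Gap Safe rules (Fercoq et al., 2015), Dynamic Sasvi (Yamada and Yamada, 2021), and the Hölder dome and RYU ball (Tran et al., 2022, 2023). The guarantee for the gap-based rules is that a feature of margin $\Delta$ is removed once the duality gap is of order $\Delta^2$ (see Ndiaye et al., 2020). An accelerated gradient method reaches this gap in $\tilde O(1/(\lambda\Delta))$ passes. For the closely related problem of matrix games, the exponent $1$ has been lowered to $2/3$ (Carmon et al., 2021; Karmarkar et al., 2026), and $2/3$ is tight for matrix-vector methods (Kornowski and Shamir, 2024). The corresponding benchmark here is $(\lambda\Delta)^{-2/3}$.

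The closest earlier result that we know is the analysis of the working-set method Blitz (Johnson and Guestrin, 2015). It yields $O(\Delta^{-2/3})$ iterations if each iteration loads every constraint within distance $\Delta$ of the current feasible point. It does not bound the number of such constraints by the number of features of small margin. The reweighting algorithm of Clarkson (1995) needs no margin, but its bound on passes grows linearly with $m$ (Assadi et al., 2019).

We show that $O((\lambda\Delta)^{-1/3}\log n)$ passes suffice, and that $\Omega((\lambda\Delta)^{-1/3})$ are necessary with sublinear memory. This halves the exponent of $1/\Delta$ and adds a guarantee on memory. The method removes every feature of positive margin, so its output contains that of the SAFE-LASSO theorem and of each region test above. It needs no solution at another penalty and no condition on the correlations between features.

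We take reweighted sampling from Clarkson (see also Objois and Vladu, 2025). The balance between long and short steps that produces a cube root already appears in Blitz and in Carmon et al. (2021). The new ingredient is to require *slack* from the features that are not in memory, and to use that slack to offset their later violations. Our results are theoretical. We have not optimized the logarithmic factors in the memory bound, and we report no experiments.

Section 2 derives the method and states the main theorem. Section 3 describes its use under a memory limit. Section 4 treats other losses, and Section 5 gives the lower bound. Three calculations are placed in appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log(n/\Delta)$. A pass reads the features once, in a fixed order. Arithmetic is exact. We assume $n\ge2$ and
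$$
\|y\|\le1,\qquad \|x_k\|\le1\quad(k=1,\dots,n),\qquad 0<\Delta\le\lambda\le1 . \tag{2}
$$
For unscaled data, $1/(\lambda\Delta)$ becomes $\|y\|^2\max_k\|x_k\|^2/(\lambda\Delta)$.

## 2. The multi-pass SAFE method for the LASSO

### 2.1 Dual problem and optimality conditions

The vector $\theta^\star$ is the unique solution of the dual problem
$$
\mathcal D(\lambda):\qquad \phi(\lambda)=\max_\theta\ G(\theta)\ :\ |x_k^T\theta|\le\lambda,\quad k=1,\dots,n,
$$
where $G(\theta)=\frac12\|y\|^2-\frac12\|\theta+y\|^2$. Note that $G(0)=0$ and $G\le\frac12$. By complementary slackness, every primal solution satisfies
$$
|x_k^T\theta^\star|<\lambda\ \Longrightarrow\ w_k^\star=0 . \tag{3}
$$

If $\hat\theta$ maximizes $G$ over a closed convex set, then that set lies in the half-space $\{\theta:(\hat\theta+y)^T(\theta-\hat\theta)\ge0\}$. Expanding the square shows that every $\theta$ in this half-space satisfies
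$$
G(\hat\theta)-G(\theta)\ge\tfrac12\|\theta-\hat\theta\|^2 . \tag{4}
$$

### 2.2 Basic idea

Let $s\ge1$, and suppose that at most $s$ features have margin at most $\Delta$. Then $\theta^\star$ satisfies nearly all the dual constraints with $\lambda-\Delta$ in place of $\lambda$. We may therefore impose these tighter constraints on average, over a random sample, without cutting off $\theta^\star$.

We solve a sequence of small problems of this kind. A feature that often lacks slack gains weight. Once it is heavy, we keep it in memory and impose its true constraint. Until then it has had slack close to $\Delta$ in most rounds. In a weighted average of the iterates and the origin, this slack cancels the violations. The average is thus dual feasible, which forces the iterates to approach $\theta^\star$.

### 2.3 Constructing $\Theta_t$

For sufficiently large absolute constants $C_1$ and $C_2$, set
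$$
\kappa=\lceil\log_2n\rceil,\quad \ell=\Big\lceil\log\frac8{\Delta^2}\Big\rceil,\quad \epsilon=\frac1{4\kappa\ell},\quad
J=\Big\lceil \frac{C_1\kappa}{(\lambda\Delta)^{1/3}}\Big\rceil,\quad N=\Big\lceil\frac{C_2\log(2J)}{\epsilon^2\lambda\Delta}\Big\rceil .
$$
We maintain weights $\omega_{t,k}$ and a scalar $B_t$, starting from $\omega_{1,k}=1/n$ and $B_0=1$. In round $t\ge1$, the set of *kept* features and the tolerance are
$$
K_t=\Big\{k:\omega_{t,k}\ge\frac\epsilon{2s}\Big\},\qquad v_t=\Delta+\frac{\lambda-\Delta}{B_{t-1}} .
$$
The missing slack of feature $k$ is measured by the convex, $1$-Lipschitz function
$$
h_{t,k}(\theta)=\begin{cases}(|x_k^T\theta|-\lambda+\Delta)_+,&k\notin K_t,\\ 0,&k\in K_t.\end{cases}
$$

Let $W_t=\sum_k\omega_{t,k}$ and $f_t=\sum_k(\omega_{t,k}/W_t)\,h_{t,k}$. Draw $N$ independent indices with probabilities $\omega_{t,k}/W_t$, and let $\hat f_t$ be the average of the corresponding functions $h_{t,k}$. We define $\theta_t$ as the maximizer of $G$ over
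$$
\Theta_t=\Big\{\theta:\ |x_k^T\theta|\le\lambda\ \ (k\in K_t),\quad \hat f_t(\theta)\le\epsilon v_t,\quad (\theta_u+y)^T(\theta-\theta_u)\ge0\ \ (u<t)\Big\}. \tag{5}
$$
This is a convex quadratic program involving only the kept features, the sample and the earlier iterates.

Let $H_t$ be the smallest number of the form $2^i$, $i\in\mathbb Z$, that is at least $\max\{v_t,\max_kh_{t,k}(\theta_t)\}$. We update
$$
\omega_{t+1,k}=\omega_{t,k}\Big(1+\frac{h_{t,k}(\theta_t)}{H_t}\Big),\qquad B_t=B_{t-1}\Big(1+\frac{v_t}{\kappa H_t}\Big), \tag{6}
$$
and stop as soon as $B_t\ge4/\Delta^2$.

The following facts hold whatever samples are drawn. By induction, $0\in\Theta_t$. Hence (4) gives $\|\theta_t\|\le1$, and so $\Delta\le v_t\le H_t\le1$. It also gives
$$
G(\theta_u)-G(\theta_t)\ge\tfrac12\|\theta_t-\theta_u\|^2\qquad(u<t). \tag{7}
$$
The sets $K_t$ increase with $t$. A weight changes only while it is below $\epsilon/(2s)$, and then it at most doubles, so no weight exceeds $1$. Since $1+a\ge2^a$ on $[0,1]$, we obtain
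$$
\sum_{u\le t}\frac{h_{u,k}(\theta_u)}{H_u}\le\log_2n\le\kappa\qquad\text{for all }k,t. \tag{8}
$$

### 2.4 Obtaining a dual feasible point

Define
$$
\alpha_u:=B_u-B_{u-1}=\frac{\lambda+\Delta(B_{u-1}-1)}{\kappa H_u},\qquad \bar\theta_t:=\frac1{B_t}\sum_{u\le t}\alpha_u\theta_u . \tag{9}
$$
The point $\bar\theta_t$ is a convex combination of the iterates and the origin, the latter with weight $1/B_t$. We claim that it is feasible for $\mathcal D(\lambda)$.

Fix $k$. Let $r\le t$ be the last round with $k\notin K_r$, or $r=0$ if there is none. For $u\le r$ we have $|x_k^T\theta_u|\le\lambda-\Delta+h_{u,k}(\theta_u)$, and for $r<u\le t$ we have $|x_k^T\theta_u|\le\lambda$. By (8) and (9),
$$
\sum_{u\le r}\alpha_uh_{u,k}(\theta_u)\le\lambda+\Delta(B_r-1).
$$
The claim follows, because
$$
B_t\,|x_k^T\bar\theta_t|\le\lambda(B_t-1)-\Delta(B_r-1)+\lambda+\Delta(B_r-1)=\lambda B_t .
$$

By concavity and (7), $\phi(\lambda)\ge G(\bar\theta_t)\ge(1-1/B_t)\,G(\theta_t)$. As $G\le\frac12$, this gives
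$$
G(\theta_t)-\phi(\lambda)\le\frac1{2B_t}. \tag{10}
$$

### 2.5 Multi-pass SAFE-LASSO theorem

Call round $t$ *accurate* if
$$
|\hat f_t(\theta)-f_t(\theta)|\le\frac{\epsilon v_t}2\qquad\text{whenever }\ \|\theta-\theta^\star\|^2\le\frac1{B_{t-1}} . \tag{11}
$$
Appendix A shows that, given the past, a round is accurate with probability at least $1-1/(2J)$. With probability at least $1/2$, then, all rounds performed among the first $J$ are accurate. We work on this event, and assume that at most $s$ features have margin at most $\Delta$.

**Location of $\theta^\star$.** At most $s$ of the numbers $h_{t,k}(\theta^\star)$ are nonzero. Each of these is at most $\Delta$ and carries weight below $\epsilon/(2s)$. Since $W_t\ge1$, we have $f_t(\theta^\star)\le\epsilon\Delta/2$, and (11) gives $\hat f_t(\theta^\star)\le\epsilon v_t$. By induction, $\theta^\star\in\Theta_t$. Now (4) and (10) yield
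$$
\tfrac12\|\theta_t-\theta^\star\|^2\le G(\theta_t)-\phi(\lambda)\le\frac1{2B_t}. \tag{12}
$$

**Number of kept features.** By (12), we may apply (11) at $\theta_t$, so $f_t(\theta_t)\le\frac32\epsilon v_t$. Put $\beta_t=v_t/(\kappa H_t)\le1$. Then
$$
W_{t+1}=W_t\Big(1+\frac{f_t(\theta_t)}{H_t}\Big)\le W_t\big(1+\tfrac32\epsilon\kappa\beta_t\big).
$$
Using $\beta_u\le\log_2(1+\beta_u)$ and $B_t\le8/\Delta^2$, we get
$$
\log W_{t+1}\le\tfrac32\epsilon\kappa\log_2B_t\le\frac3{8\log2}<\log2 .
$$
The total weight therefore stays below $2$, and $|K_t|\le4s/\epsilon=16s\kappa\ell$.

**Number of rounds.** Appendix B deduces from (7), (8) and (12) that the method stops within $J$ rounds.

**The test.** At the last round, $\|\theta_t-\theta^\star\|\le\Delta/2$ by (12). Consequently
$$
S=\{k:\ |x_k^T\theta_t|\ge\lambda-\Delta/2\} \tag{13}
$$
contains every feature of margin zero, and only features of margin at most $\Delta$. In particular, $|S|\le s$. We solve the LASSO on the features in $S$ and call its dual solution $\theta_S$. Dropping inactive constraints does not change the solution of $\mathcal D(\lambda)$, so $\theta_S=\theta^\star$.

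To make safety unconditional, we finish by checking that $\|X^T\theta_S\|_\infty\le\lambda$, as is done after strong rules (Tibshirani et al., 2012). If the check passes, $\theta_S$ is feasible for $\mathcal D(\lambda)$ and optimal for a relaxation of it. It then equals $\theta^\star$, regardless of the samples and of the choice of $s$.

A run reports failure if this check fails, if $|K_t|>16s\kappa\ell$ in some round, if $|S|>s$, or if it has not stopped after $J$ rounds. We have proved the following.

**Theorem (Multi-pass SAFE-LASSO).** *Consider $\mathcal P(\lambda)$ under (2). Let $s\ge1$ and $L=\log(n/\Delta)$. A run of the method performs*
$$
O\big((\lambda\Delta)^{-1/3}\log n\big)
$$
*rounds and holds $O\big(sL^2+L^5/(\lambda\Delta)\big)$ vectors of $\mathbb R^m$ at a time. It either reports failure or returns $\theta^\star$, and with it the set*
$$
\mathcal E=\{k:\ |x_k^T\theta^\star|<\lambda\}.
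$$
*Every solution of $\mathcal P(\lambda)$ vanishes on $\mathcal E$. If at most $s$ features have margin at most $\Delta$, the probability of failure is at most $1/2$.* ∎

Under the last hypothesis, repeating until success takes at most two runs in expectation.

## 3. Using multi-pass SAFE

### 3.1 Passes and memory

Algorithm 1 collects the steps. The failure conditions are those of Section 2.5.

> **Algorithm 1: Multi-pass SAFE**
>
> **given** $X$, $y$, $\lambda$, $\Delta$ and $s$.
>
> **initialize** all weights to $1/n$, and $B_0=1$.
>
> **repeat** for $t=1,2,\dots$
> 1. Load the kept features and a weighted sample of $N$ features.
> 2. Compute $\theta_t$ by maximizing $G$ over the set (5).
> 3. Compute $H_t$ and apply the updates (6).
>
> **until** $B_t\ge4/\Delta^2$.
>
> Solve the LASSO on the set (13), and check that $\|X^T\theta_S\|_\infty\le\lambda$.
>
> **eliminate** every $k$ with $|x_k^T\theta_S|<\lambda$.

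If the $n$ weights are stored, a round needs one product $X^T\theta_t$, the retrieval of the selected columns, and one small quadratic program. This is comparable to one stage of the original alternating scheme.

The weights need not be stored. When $x_k$ is read, its weight can be recomputed from the pairs $(\theta_u,H_u)$. One pass then finds $H_t$. A second pass collects $K_{t+1}$ and draws the next sample by reservoir sampling. A run takes at most $2J+O(1)$ passes, and its memory depends on $n$ only through logarithms. The workspace for the quadratic programs is polynomial in the number of vectors held.

### 3.2 Working under a memory limit

In practice we are given a limit of $M$ vectors, and we know neither $s$ nor $\Delta$. We then try $\Delta_i=2^{-i}\lambda$ for $i=0,1,\dots$, each time with the largest $s$ that the limit permits. An unsuitable choice can lead to failure, but not to a wrong elimination.

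Let $s(\Delta)$ be the number of features of margin at most $\Delta$. Suppose that some $\Delta\le\lambda$ satisfies $M\ge C\big(s(\Delta)L^2+L^5/(\lambda\Delta)\big)$, for a large absolute constant $C$. Since $s(\cdot)$ is nondecreasing, the trial with $\Delta_i\in(\Delta/2,\Delta]$ succeeds with probability at least $1/2$. The pass limits of the trials grow geometrically, so the trials up to this one use $O((\lambda\Delta)^{-1/3}\log n)$ passes in total. Repeating each trial $q$ times lowers the probability of failure to $2^{-q}$.

## 4. Multi-pass SAFE for general $\ell_1$-regularized convex problems

Let $a_i^T$ be the rows of $X$, let $b,c\in\mathbb R^m$, and consider
$$
\min_{w,\nu}\ \sum_{i=1}^m f(a_i^Tw+b_i\nu+c_i)+\lambda\|w\|_1 . \tag{14}
$$
We assume that $f$ is convex and nonnegative with a $\beta$-Lipschitz derivative, and that the minimum is attained. The logistic loss has $\beta=1/4$. The dual maximizes $G(\theta)=c^T\theta-\sum_if^*(\theta_i)$ subject to $b^T\theta=0$ and $|x_k^T\theta|\le\lambda$, and (3) still holds.

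This function $G$ is $(1/\beta)$-strongly concave, with $G(0)\ge0$ and $G\le\Gamma:=\sum_if(c_i)$. Divide $\theta$, $\lambda$ and $\Delta$ by $\sqrt{2\beta\Gamma}$, and replace $G$ by $(G-G(0))/(2\Gamma)$. The new function is $1$-strongly concave, vanishes at the origin, and is at most $1/2$.

We make two changes to (5). We add the constraint $b^T\theta=0$, and we replace the half-spaces by the requirement $\theta\in\Theta_{t-1}$, with $\Theta_0=\mathbb R^m$. The second change means that all the samples are retained. Strong concavity gives (4) for every $\theta$ in the set over which $\hat\theta$ is optimal, so (7) and (12) hold as before. The proof uses no other property of $G$.

**Theorem (Multi-pass SAFE, smooth losses).** *Let $\|x_k\|\le1$ and $0<\Delta\le\lambda\le\sqrt{2\beta\Gamma}$, and put $\rho=2\beta\Gamma/(\lambda\Delta)$. The conclusions of the previous theorem hold for (14), with $O(\rho^{1/3}\log n)$ rounds and at most $(s+\rho^{4/3})\,\mathrm{polylog}(n\rho)$ vectors in memory.* ∎

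## 5. A lower bound on the number of passes

We now consider arbitrary randomized rules that read the features in passes and have a limited number of bits of memory. Their computation is unrestricted. A rule may announce its decisions as it makes its last pass, so its output does not count as memory. Our hard instances hide a chain of active features among many inactive chains.

### 5.1 A family of problems

Let $0<2\Delta\le\lambda\le1/4$. Put $\gamma=2\Delta$ and $T=\lfloor(\lambda\Delta)^{-1/3}/8\rfloor-2$, and assume $T\ge1$. Take an integer $Q$ and permutations $\pi_1,\dots,\pi_T$ of $\{1,\dots,Q\}$. Index the coordinate vectors as $e_0$ and $e_{t,a}$, for $0\le t\le T$ and $1\le a\le Q$.

The response is $y=\frac34e_0$. The $n=QT+2$ features are
$$
x'=2\lambda e_0,\qquad x''=2\big(\lambda+\gamma(T+1)\big)e_0-\tfrac12e_{0,1},
$$
$$
x_{t,a}=2(\lambda-\gamma)e_0+\tfrac12\big(e_{t-1,a}-e_{t,\pi_t(a)}\big),\qquad 1\le t\le T,\ \ 1\le a\le Q .
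$$
All have norm at most one, because $\gamma(T+1)\le\frac14(\Delta^2/\lambda)^{1/3}\le\frac1{10}$. We call $x_{t,1},\dots,x_{t,Q}$ *block* $t$. A pass reads $x'$ and $x''$, and then blocks $T,T-1,\dots,1$.

Set $a_0=1$ and $a_t=\pi_t(a_{t-1})$. We claim that $\theta^\star=-r$, where
$$
r=\tfrac12e_0+2\gamma\sum_{t=0}^T(T+1-t)\,e_{t,a_t}.
$$
The features $x'$, $x''$ and $x_{t,a_{t-1}}$ have inner product $\lambda$ with $r$. Every other feature has inner product $\lambda-\gamma\ge0$. It remains to write $y-r$ as a nonnegative combination of the former.

Put $w_t=2\gamma(T+1-t)(T+2-t)$. Give $x''$ the coefficient $w_0$, and give $x_{t,a_{t-1}}$ the coefficient $w_t$. This combination agrees with $y-r$ on every coordinate except $e_0$. Its $e_0$ coordinate is at most
$$
2\lambda\sum_{t=0}^Tw_t+2\gamma(T+1)w_0\le\big(\tfrac43+4\big)\lambda\gamma(T+2)^3<\tfrac14 .
$$
A positive multiple of $x'$ supplies the remainder, and the claim follows.

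Exactly $T+2$ features have margin zero, and the rest have margin $2\Delta$. The former are linearly independent, so the LASSO solution is unique. It has a nonzero coefficient on $x_{t,a_{t-1}}$ for every $t$.

### 5.2 Lower bound theorem

Draw the permutations independently and uniformly. Consider a rule that makes $P\le T/4-1$ passes with at most $c_0Q/T^6$ bits of memory, where $c_0$ is a small absolute constant and $Q$ is large. Let $D_t$ be the set of indices that it eliminates in block $t$. Appendix C shows that
$$
\Pr(a_{t-1}\in D_t)\ge\frac{\mathbb E|D_t|}{Q}-\frac1{10}\qquad(t\ge P+2). \tag{15}
$$
If the rule is safe with probability at least $9/10$, the left side is at most $1/10$. Hence $\mathbb E|D_t|\le Q/5$ for these blocks. The expected number of eliminated features is then at most $QT/4+QT/5+2<n/2$. The same bound holds for at least one fixed choice of the permutations.

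**Theorem (Pass lower bound).** *There is an absolute constant $c>0$ such that the following holds for all $0<2\Delta\le\lambda\le1/4$ and infinitely many $n$. Suppose that a randomized rule makes $P$ passes, with $1\le P\le c(\lambda\Delta)^{-1/3}$, and uses at most $c(\lambda\Delta)^{7/3}n$ bits. Suppose also that it is safe with probability at least $9/10$ on every input. Then there is a problem satisfying (2), with $n$ features of which at most $(\lambda\Delta)^{-1/3}$ have margin at most $\Delta$, on which the rule eliminates fewer than $n/2$ features in expectation.* ∎

This theorem counts bits, whereas Section 2 counts vectors. The two can be compared on the family above, whose features have at most three nonzero entries. For fixed rational $\lambda$ and $\Delta$, the version of our method that retains its samples (Section 4) solves rational quadratic programs of size polylogarithmic in $n$. It therefore uses polylogarithmically many bits. The upper and lower bounds on passes differ by a factor $O(\log n)$, which we have not been able to remove. The lower bound does not cover rules whose memory is a large multiple of $n$ bits.

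## Appendix A. Accuracy of the sample

Condition on the rounds before $t$, and put $R=B_{t-1}^{-1/2}$. Since the method has not stopped, $\Delta<2R$. Let $Y$ be the supremum of $|\hat f_t-f_t|$ over the ball $\|\theta-\theta^\star\|\le R$.

We can write $h_{t,k}(\theta)=h_{t,k}(\theta^\star)+\psi_k\big(x_k^T(\theta-\theta^\star)\big)$, where $0\le h_{t,k}(\theta^\star)\le\Delta$ and $\psi_k$ is $1$-Lipschitz with $\psi_k(0)=0$. For such functions, independent random signs $\sigma_i$ and a bounded set $U\subset\mathbb R^N$, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$
\mathbb E\sup_{z\in U}\Big|\sum_i\sigma_i\psi_i(z_i)\Big|\le2\,\mathbb E\sup_{z\in U}\Big|\sum_i\sigma_iz_i\Big| .
$$
For the sampled indices $k_1,\dots,k_N$ we have $\mathbb E\|\sum_i\sigma_ix_{k_i}\|\le\sqrt N$. Symmetrization thus gives
$$
\mathbb EY\le\frac{2(\Delta+2R)}{\sqrt N}\le\frac{8R}{\sqrt N}.
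$$

On the ball, $0\le h_{t,k}\le3R$. By the bounded differences inequality, with probability at least $1-1/(2J)$,
$$
Y\le\frac{8R}{\sqrt N}+3R\sqrt{\frac{\log(2J)}{2N}} .
$$
Finally, $v_t\ge\max(\Delta,\lambda R^2)\ge R\sqrt{\lambda\Delta}$. For $C_2$ large enough, the bound on $Y$ is at most $\epsilon v_t/2$, which is (11).

## Appendix B. Counting the rounds

Consider an initial sequence of accurate rounds. For $b=1,2,4,\dots$ with $b<4/\Delta^2$, let *epoch* $b$ consist of the rounds with $b\le B_{t-1}<2b$. There are $O(\ell)$ epochs. By (12), $G(\theta_t)$ decreases by at most $1/(2b)$ within epoch $b$. Put
$$
z=\lambda+\Delta(b-1),\qquad \eta=(z/b^2)^{1/3},\qquad F_b=(b/z^2)^{1/3}.
$$
Then $\eta b/z=1/(b\eta^2)=F_b$. We divide the rounds of the epoch into three kinds.

**Rounds with $H_t<2v_t$.** Each multiplies $B$ by more than $1+1/(2\kappa)$. There are at most $2\kappa$ of them.

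**Rounds with $H_t\le\eta$.** By (9), each increases $B$ by at least $z/(\kappa\eta)$. There are at most $1+\kappa F_b$ of them.

**The remaining rounds.** Here $v_t\le H_t/2$, so $\max_kh_{t,k}(\theta_t)>H_t/2$. Fix a power of two $a>\eta$. Split the remaining rounds that have $H_t=a$ into successive groups of $4\kappa$, leaving fewer than $4\kappa$ over.

Let $t$ be the last round of a group, and choose $k$ with $h_{t,k}(\theta_t)>a/2$. Then $k\notin K_u$ for every $u\le t$. Suppose that every round $u$ of the group had $\|\theta_u-\theta_t\|\le a/4$. Each would then satisfy $h_{u,k}(\theta_u)/H_u>1/4$, contradicting (8). By (7), $G$ therefore decreases by more than $a^2/32$ during the group.

The groups occupy disjoint time intervals, so there are at most $16/(ba^2)$ of them. Only $O(\ell)$ values of $a$ occur, since $\Delta\le H_t\le1$. Summing over the powers of two $a>\eta$ gives $O(\kappa\ell+\kappa F_b)$ rounds.

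**Total.** Since $z\ge\max(\lambda,\Delta b)$,
$$
F_b\le\min\Big\{\Big(\frac b{\lambda^2}\Big)^{1/3},\ \Big(\frac1{\Delta^2b}\Big)^{1/3}\Big\}.
$$
Both expressions equal $(\lambda\Delta)^{-1/3}$ at $b=\lambda/\Delta$, and their minimum decays geometrically on either side. Thus $\sum_bF_b=O((\lambda\Delta)^{-1/3})$. Also $\ell^2=O(\Delta^{-1/3})$. The number of rounds is $O(\kappa(\lambda\Delta)^{-1/3})$, which is less than $J$ when $C_1$ is large enough.

## Appendix C. Proof of inequality (15)

We adapt the pointer-chasing argument of Nisan and Wigderson (1993) to permutations. Since (15) is preserved by averaging, we may fix the random bits of the rule.

Let $\mathcal T_p$ list $a_1,\dots,a_p$ and the memory states at the end of every block during the first $p$ passes. Fixing the value of $\mathcal T_p$ imposes a separate condition on each permutation. The permutations therefore remain independent given $\mathcal T_p$. The same is true if we append some initial memory states of pass $p+1$. For $c_0$ small and $Q$ large, each such transcript $\mathcal T$ has entropy at most
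$$
T\Big(T\cdot\frac{c_0Q}{T^6}+\log Q\Big)\le I:=\frac{Q}{(20T)^4}.
$$

**A typical pointer is nearly uniform.** Write $\mathrm H$ for entropy. For any set $U$ of $j\le Q/2$ indices, subadditivity gives
$$
\sum_{a\in U}\mathrm H(\pi_t(a)\mid\mathcal T)\ge j\log(Q-j)-I .
$$
Averaging over $U$ with $j=\lceil\sqrt{IQ}\rceil$, we find
$$
\frac1Q\sum_a\big(\log Q-\mathrm H(\pi_t(a)\mid\mathcal T)\big)\le\frac{2j}Q+\frac Ij\le\frac5{(20T)^2}.
$$
Let $d(Z\mid\mathcal T)$ be the total variation distance between the conditional law of $Z$ and the uniform law. The inequalities of Pinsker and Jensen give
$$
\mathbb E\,\frac1Q\sum_ad(\pi_t(a)\mid\mathcal T)\le\frac1{10T}. \tag{16}
$$

**Each pass reveals one link.** For $p\le P$ and $t>p$, let $\delta(p,t)=\mathbb E\,d(a_t\mid\mathcal T_p)$. We show by induction that $\delta(p,t)\le t/(10T)$. Clearly $\delta(0,t)=0$.

If $t\ge p+2$, then $a_{t-1}$ and $\pi_t$ are independent given $\mathcal T_p$. Comparing $a_{t-1}$ with a uniform index and using (16) gives
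$$
\delta(p,t)\le\delta(p,t-1)+\frac1{10T}.
$$

If $t=p+1$ with $p\ge1$, let $\mathcal T'$ consist of $\mathcal T_{p-1}$ and the states after blocks $T,\dots,p+1$ in pass $p$. The added conditions concern only $\pi_{p+1},\dots,\pi_T$. So $a_p$ has the same law given $\mathcal T'$ as given $\mathcal T_{p-1}$. The further conditions in $\mathcal T_p$ concern only $\pi_1,\dots,\pi_p$. So $\pi_{p+1}$ has the same law given $\mathcal T_p$ as given $\mathcal T'$. Hence
$$
\delta(p,p+1)=\mathbb E\sum_a\Pr(a_p=a\mid\mathcal T_{p-1})\,d(\pi_{p+1}(a)\mid\mathcal T')\le\delta(p-1,p)+\frac1{10T}.
$$
This completes the induction.

**Conclusion.** The set $D_t$ is a function of $\mathcal T_P$ and $\pi_t$. For $t\ge P+2$, it is therefore independent of $a_{t-1}$ given $\mathcal T_P$. Since $\delta(P,t-1)\le1/10$, inequality (15) follows.
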